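# Bandit Online Linear Optimization with Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization with bandit feedback when the algorithm may query the cost vector once before each play and the response is noisy. Exact responses are known to give logarithmic regret on the Euclidean ball, but those guarantees are vacuous when every response contains noise. We determine the minimax regret, up to logarithmic factors, on every convex body with the origin in its interior. For noise level $\sigma$ it is $\sigma\sqrt T\,\omega(1/\sqrt T)$, where $\omega$ is the inverse of the modulus of convexity of the body. This is $\sigma\sqrt T$ on polytopes. On the ball the regret is $\sigma d^{3/2}T^{1/4}$, including the dependence on the dimension $d$. For constant $\sigma$, we then give one algorithm that attains the optimal rate when the responses are unbiased and $\tilde O(\sqrt T)$ when they are arbitrary, with no feedback on their quality.

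## 1. Introduction

In online linear optimization (OLO), an algorithm repeatedly plays a point of a convex body and pays its inner product with an adversarial cost vector. With bandit feedback it observes this payment and nothing else. Its regret against the best fixed point over $T$ steps is $\tilde\Theta(\sqrt T)$ in the worst case (Abernethy et al., 2008).

Advance information about the costs can lower the regret. When costs are fully revealed, a hint that is weakly correlated with the next cost gives logarithmic regret on the ball (Dekel et al., 2017; Bhaskara et al., 2020). Bhaskara, Cutkosky, Kumar and Purohit (2023a) asked how much of this survives bandit feedback, and found two extremes. Correlated hints leave the regret at $\tilde\Omega(\sqrt T)$. One query per step, answered with the exact inner product of the cost and a chosen point, reduces it to $O(d^{3/2}\log T)$.

A response obtained from a measurement, a simulation or a sample is rarely exact. If every response has noise of size $\sigma$, then all $T$ of them are bad in the sense of that work, and the best available bound is the $\tilde O(\sqrt T)$ obtained by ignoring them. Is the benefit of queries an artifact of exactness?

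We answer this for every convex body $K$ with the origin in its interior, in every dimension $d\ge2$. Let $2\omega(\delta)$ be the length of the longest chord of $K$ whose midpoint is within relative distance $\delta$ of the boundary. We show that the minimax regret is
$$\tilde\Theta\big(\sigma\sqrt T\;\omega(1/\sqrt T)\big).$$
For fixed $d$ and $\sigma$ this gives the following rates.

| Domain | Minimax regret |
|---|---|
| Strongly convex bodies, and $\ell_p$ balls with $1<p\le2$ | $\tilde\Theta(T^{1/4})$ |
| $\ell_p$ balls with $2<p<\infty$ | $\tilde\Theta(T^{(p-1)/(2p)})$ |
| Bodies with a segment in the boundary | $\tilde\Theta(T^{1/2})$ |

Thus any fixed amount of noise rules out logarithmic regret on every domain, and curvature decides how much of the benefit remains. The lower bound holds even if the algorithm is shown a noisy copy of the entire cost vector (Section 3). Consequently the same formula describes passive hints that are *unbiased*. Unlike hints that are merely correlated with the cost, these do help with bandit feedback.

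The matching algorithm occasionally *audits* a response by playing in the direction that it has just queried. Audits are affordable when its iterate is far from the boundary. Near the boundary it trusts the responses, and curvature limits the damage done by their noise. On the ball its regret is $\tilde O(d^{3/2}(1+\sigma T^{1/4}))$, and the leading term is optimal in $d$, $\sigma$ and $T$ (Section 4).

Bhaskara et al. (2023a) also asked for a best-of-both-worlds algorithm that needs no feedback about which responses were bad. We settle the noisy version of this question, in which a single biased response cannot be told apart from an honest one. For constant $\sigma$, one algorithm attains the optimal rate above and also has regret $\tilde O(\sqrt T)$ for arbitrary responses. Given a bound $B$ on the number of bad responses, it attains the optimal $\tilde O(T^{1/4}+\sqrt B)$ on the ball. Without such a bound, this last guarantee is impossible (Section 5).

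### 1.1. Related work

From Bhaskara et al. (2023a) we take the query model and the idea of using one random query both as an estimate and as a hint. Bhaskara et al. (2023b) study comparison probes for full-information problems and stochastic bandits. Di Gregorio et al. (2026) allow noisy comparisons with full information, where a fixed noise level costs only a constant factor. Like them, and like Bhaskara et al. (2021), we pay for the stability term of a base algorithm with the advantage gained from advance information. Bacchiocchi et al. (2026) study best-action queries in multi-armed bandits. We know of no earlier $o(\sqrt T)$ bound for adversarial bandit OLO with noisy value queries.

Our algorithms use the barrier framework of Abernethy et al. (2008; 2012). Exploring with probability proportional to the distance from the boundary goes back to Abernethy & Rakhlin (2009) and Bubeck et al. (2012). Mayo (2026) aligns this exploration with the Hessian of the barrier on the ball. Subtracting a prediction before importance weighting is standard (Rakhlin & Sridharan, 2013).

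Section 5 needs a negative, comparator-dependent term in the regret. Such terms were developed by Lee et al. (2020) and Zimmert & Lattimore (2022), and were used against corruption by Liu et al. (2024). We obtain ours by occasionally shrinking the accumulated estimate, as Mayo (2026) does on the ball. That paper also proves a lower bound with exponent $1/4$, for a form of high-probability guarantee in a model without queries. Its construction hides a perpendicular perturbation behind radial noise, as does our proof of Theorem 5.2.

## 2. Formulation

Let $\mathbb B^d$ be the Euclidean unit ball, with $d\ge2$. The domain is a convex body $K$ with $r\mathbb B^d\subseteq K\subseteq\mathbb B^d$ for some $r>0$. An adversary fixes costs $c_1,\dots,c_T\in\mathbb B^d$ in advance. At step $t$ the algorithm plays $x_t\in K$ and observes its loss $\langle c_t,x_t\rangle$ exactly. Its regret is
$$\mathbb E\sum_{t=1}^T\langle c_t,x_t\rangle-\min_{u\in K}\sum_{t=1}^T\langle c_t,u\rangle .$$
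The algorithm knows $T$ and a noise level $\sigma\in(0,1]$. We consider three kinds of advance information.

(i) **Noisy queries.** Before playing, the algorithm chooses $s_t\in\mathbb B^d$ and receives $q_t=\langle c_t,s_t\rangle+\xi_t$. Given the past and $s_t$, the noise satisfies $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. Examples are Gaussian noise and, with $\sigma=1$, a single bit $q_t\in\{\pm1\}$ with mean $\langle c_t,s_t\rangle$.

(ii) **Unbiased hints.** Before playing, the algorithm receives a vector $h_t$ such that $\langle h_t-c_t,s\rangle$ satisfies the same condition for every $s\in\mathbb B^d$. It can then answer its own queries, so this model is at least as informative as (i).

(iii) **Bad responses.** This is model (i), except that in at most $B$ steps the adversary replaces the response by an arbitrary number. It may do so after seeing the past, the query and the noise. The algorithm is never told which steps these are.

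Let $\|x\|_K=\min\{a\ge0:x\in aK\}$. The *depth* of $x\in K$ is $\operatorname{dep}(x)=1-\|x\|_K$, a concave function of $x$. For $\delta>0$ define
$$\omega(\delta)=\max\{\|v\|:\ x\pm v\in K\text{ for some }x\text{ with }\operatorname{dep}(x)\le\delta\}.$$
For the ball, $\omega(\delta)=\sqrt{2\delta-\delta^2}$ when $\delta\le1$. For a scaled $\ell_p$ ball with $1<p<\infty$, $\omega(\delta)$ has order $\delta^{1/\max\{p,2\}}$ (Hanner, 1956).

The next lemma is proved in Appendix A. For symmetric bodies, its last two parts are versions of results of Nordlander (1960) and Figiel (1976).

**Lemma 2.1.** *Let $0<\delta\le1$ and $\gamma\ge\delta$. Then*

*(i) $\omega(\gamma)/\gamma\le\omega(\delta)/\delta$;*

*(ii) $\omega(\delta)\ge r\sqrt\delta$;*

*(iii) $\omega(\gamma)/\sqrt\gamma\le(12/r)\,\omega(\delta)/\sqrt\delta$.*

### 2.1. Notation

We write $c_{1:t}=c_1+\dots+c_t$, and $\operatorname{clip}_a$ for the projection onto $[-a,a]$. Tildes hide powers of $\log T$, and a subscript on $O$ or $\Omega$ shows what the constant may depend on. Total variation and KL-divergence are denoted $d_{\rm tv}$ and $d_{\rm KL}$. Besides Pinsker's inequality, we use three elementary facts.

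- **(I1)** Suppose an observation is a function of a standard Gaussian vector. Shifting that vector by $b$ changes the law of the observation by at most $\|b\|^2/2$ in KL-divergence.
- **(I2)** If $X,Y\ge0$ and $X+Y\ge a$, then $\mathbb E_PX+\mathbb E_QY\ge a(1-d_{\rm tv}(P;Q))$.
- **(I3)** Suppose the costs are i.i.d., and all lie in $\mathbb B^d$ with probability at least $1-\varepsilon$. Replacing those outside $\mathbb B^d$ by zero changes the expected regret by at most $4T\sqrt{\varepsilon\,\mathbb E\|c_1\|^2}$. This follows by coupling the two runs and applying Cauchy–Schwarz.

Let $\phi$ be a $\nu$-self-concordant barrier for $K$, with $\nu\ge1$. One exists with $\nu=O(d)$, and $-\log(1-\|x\|^2)$ has $\nu=1$ on the ball. Write $\|h\|_x^2=h^\top\nabla^2\phi(x)h$, with dual norm $\|\cdot\|_{x,*}$. The following hold for interior points $x,x'$ and all $u\in K$ (Nesterov & Nemirovskii, 1994; Nesterov, 2004; Abernethy et al., 2012).

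- **(F1)** If $\|h\|_x\le1$, then $x+h\in K$.
- **(F2)** We have $\|\nabla\phi(x)\|_{x,*}\le\sqrt\nu$ and $\langle\nabla\phi(x),u-x\rangle\le\nu$. Also $\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle\ge\|x'-x\|_x^2/(1+\|x'-x\|_x)$.
- **(F3)** Let $\bar x_t=\arg\min_x\{\langle g_{1:t-1},x\rangle+\phi(x)\}$, and suppose $\|g_t\|_{\bar x_t,*}\le1/4$ for all $t$. Then $u'=(1-1/T)u+\bar x_1/T$ satisfies
$$\sum_t\langle g_t,\bar x_t-u'\rangle\le\nu\log T+2\sum_t\|g_t\|_{\bar x_t,*}^2 .$$

The SCRiBLe algorithm of Abernethy et al. (2012) uses no queries and has regret $O(d\sqrt{\nu T\log T})$.

## 3. Limitations of Noisy Queries

We begin with the lower bounds. The first applies to every domain.

**Theorem 3.1.** *Let $T$ be sufficiently large in terms of $r$. Suppose an algorithm receives hints $h_t=c_t+\sigma g_t$, where the $g_t$ are independent standard Gaussian vectors. Then on some cost sequence its regret is*
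$$\Omega_r\Big(\sigma\sqrt T\,\min\big\{\omega(1/\sqrt T),\ 1/\sqrt{\log T}\big\}\Big).$$
*In particular, this bound holds for noisy queries.*

The second gives the dependence on the dimension, and is proved in Appendix B.

**Theorem 3.2.** *Let $K=\mathbb B^d$, $T\ge\max\{d^2,20\}$ and $\sigma^2d(d+\log T)\le\sqrt T$. With one query per step and Gaussian noise of variance $\sigma^2$, every algorithm has regret $\Omega(\sigma d^{3/2}T^{1/4})$ on some cost sequence.*

Some condition on $\sigma$ is needed here, since regret $O(\sqrt{dT\log T})$ is possible on the ball without queries (Bubeck et al., 2012).

We first outline the proof of Theorem 3.1. We take a long chord near the boundary and tilt the mean cost slightly toward one of its ends. The tilt is too small to be read from the hints. To hide it from the exact losses as well, we must add randomness to the costs. This creates a difficulty, because the algorithm can predict that randomness from the hints and earn negative regret. However, randomness of standard deviation $\beta\ll\sigma$ moves the posterior mean by only about $\beta^2/\sigma$. This leaves room for randomness that hides the tilt and is too small to exploit.

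*Proof of Theorem 3.1.* Scaling costs and hints by $\sigma$ reduces the claim to $\sigma=1$. Constants $C$ depend only on $r$. Put $\delta=1/\sqrt T$, $w=\omega(\delta)$ and $L=4\sqrt{\log T}$.

Choose $m\pm v\in K$ with $\|v\|=w$ and $\operatorname{dep}(m)\le\delta$, and let $z=m/\|m\|_K$. Take $n$ with $\langle n,z\rangle=1$ and $\langle n,x\rangle\le1$ on $K$. Then $\|n\|\le1/r$, $\langle n,m\rangle\ge1-\delta$ and $|\langle n,v\rangle|\le\delta$.

Write $v=kz+w'e$, where $e\perp z$ is a unit vector and $w'\ge0$. Then $|k|\le\delta+w'/r$, so $w\le\delta+2w'/r$. Lemma 2.1(ii) gives $w\ge2\delta$ for large $T$, and hence $w'\ge rw/4$.

**Choice of parameters.** For a small constant $\kappa>0$ depending on $r$, set
$$\rho=\kappa^3\min\{w,1/L\},\qquad\epsilon=2\rho\delta/w',\qquad\alpha=\rho/\kappa,\qquad\beta^2=\kappa\rho\delta/w .$$
Under hypothesis $\theta\in\{-1,0,1\}$ the costs are
$$c_t=-\mu_\theta-\zeta_t,\qquad\mu_\theta=\rho n+\theta\epsilon e,\qquad\zeta_t=\alpha a_tn+\beta b_te,$$
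where the $a_t,b_t$ are independent standard Gaussians. For small $\kappa$ we have $\|c_t\|\le1$ whenever $|a_t|,|b_t|\le L$. By (I3), enforcing the norm constraint changes the regret by $o(1)$, so we ignore it.

Let $P_\theta$ be the law of the interaction. Let $u_\theta$ maximize $\langle\mu_\theta,\cdot\rangle$ on $K$, with $u_0=z$. Define
$$\Delta_\theta(x)=\langle\mu_\theta,u_\theta-x\rangle,\qquad\Gamma_\theta(x)=1+\frac{\Delta_\theta(x)}{\rho\delta},\qquad S_\theta=\mathbb E_\theta\sum_t\Delta_\theta(x_t).$$
Since $\langle\mu_\theta,u_\theta\rangle\ge\langle\mu_\theta,z\rangle=\rho$, the midpoint of $x$ and $u_\theta$ has depth at most $\Delta_\theta(x)/(2\rho)\le\delta\Gamma_\theta(x)$. Lemma 2.1(iii) therefore gives
$$\|x-u_\theta\|\le Cw\sqrt{\Gamma_\theta(x)},\qquad|\langle n,x-u_\theta\rangle|\le\frac{\Delta_\theta(x)+\epsilon\|x-u_\theta\|}{\rho}\le C\delta\,\Gamma_\theta(x).\tag{1}$$

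**Claim 1.** *Under hypothesis $\theta$, the regret is at least $(1-C\kappa)S_\theta-C\kappa\rho\delta T$.*

Comparing with $u_\theta$ shows that the regret is at least $S_\theta-\sum_t\mathbb E_\theta\langle\zeta_t,x_t-u_\theta\rangle$. The play $x_t$ depends on $\zeta_t$ only through $h_t$. Let $\Sigma=\alpha^2nn^\top+\beta^2ee^\top$. Then $\mathbb E_\theta[\zeta_t\mid h_t]=\Sigma Z_t$, where $Z_t$ is a centered Gaussian vector with covariance $(\Sigma+I)^{-1}\preceq I$. Hence
$$\mathbb E_\theta\langle\zeta_t,x_t-u_\theta\rangle=\alpha^2\,\mathbb E_\theta\big[\langle n,Z_t\rangle\langle n,x_t-u_\theta\rangle\big]+\beta^2\,\mathbb E_\theta\big[\langle e,Z_t\rangle\langle e,x_t-u_\theta\rangle\big].$$
By Cauchy–Schwarz and (1), the second term is at most $C\beta^2w\,\mathbb E_\theta\Gamma_\theta(x_t)$. For the first term, use (1) when $|\langle n,Z_t\rangle|\le L/r$ and the Gaussian tail bound otherwise. This bounds it by $C\alpha^2(L\delta\,\mathbb E_\theta\Gamma_\theta(x_t)+T^{-8})$.

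Since $\beta^2w=\kappa\rho\delta$ and $\alpha^2L\le\kappa\rho$, the two terms total at most $C\kappa\rho\delta\,\mathbb E_\theta\Gamma_\theta(x_t)$. Summing over $t$ proves the claim.

**Claim 2.** *For $\theta=\pm1$, we have $d_{\rm KL}(P_0;P_\theta)\le(C\kappa^2/T)\,\mathbb E_0\sum_t\Gamma_0(x_t)$.*

For fixed $x$, let $D(x)$ be the divergence between the two laws of $(h_t,\langle c_t,x\rangle)$. These laws are Gaussian with equal covariance. So the divergence of the loss given the hint does not depend on the value of the hint. The chain rule therefore gives $d_{\rm KL}(P_0;P_\theta)=\mathbb E_0\sum_tD(x_t)$, even though $x_t$ is chosen after $h_t$ is seen.

Shifting $b_t$ by $\theta\epsilon/\beta$ turns hypothesis $0$ into hypothesis $\theta$. By (I1), $D(x)\le\epsilon^2/(2\beta^2)$. We use this when $\langle n,x\rangle<1/2$, in which case $\delta\Gamma_0(x)\ge1/2$.

Otherwise let $y=\theta\epsilon\langle e,x\rangle/\langle n,x\rangle$, so that $|y|\le2\epsilon\min\{1,\|x-z\|\}$. Shifting $a_t$ by $y/\alpha$ and $g_t$ by $yn-\theta\epsilon e$ produces the law of the pair under hypothesis $\theta$. Thus $D(x)\le C\epsilon^2(1+\|x-z\|^2/\alpha^2)$.

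Combining the two cases with (1),
$$D(x)\le C\epsilon^2\Big(1+\frac{w^2}{\alpha^2}+\frac{\delta}{\beta^2}\Big)\Gamma_0(x)\le C\kappa^2\delta^2\,\Gamma_0(x).$$
The last step uses $\epsilon\le C\rho\delta/w$ and $\rho\le\kappa^3w$. This proves the claim.

We now show that $S_\theta\ge\rho\delta T/2$ for some $\theta$. Suppose this fails for $\theta=0$. Claim 2 and Pinsker's inequality give $d_{\rm tv}(P_1;P_{-1})\le C\kappa\le1/2$. For every $x\in K$,
$$\Delta_1(x)+\Delta_{-1}(x)\ge\langle\mu_1,m+v\rangle+\langle\mu_{-1},m-v\rangle-2\rho\ge2\epsilon w'-2\rho\delta=2\rho\delta .$$
So (I2) gives $S_1+S_{-1}\ge\rho\delta T$, as required.

By Claim 1, the regret under some hypothesis is at least $\rho\delta T/4=\rho\sqrt T/4$. Averaging over the costs yields a fixed sequence. ∎

## 4. Optimal Regret with Noisy Queries

A single algorithm matches both lower bounds.

**Theorem 4.1.** *For $T\ge d^2$, Algorithm 1 with noisy queries has regret*
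$$O\Big(\nu d^{3/2}\log T+\nu d\,\sigma\sqrt T\,\omega(d/\sqrt T)\log^{3/2}T\Big).$$
*On the ball this is $O(d^{3/2}\log T+\sigma d^{3/2}T^{1/4}\log^{3/2}T)$.*

Lemma 2.1(i) gives $\omega(d/\sqrt T)\le d\,\omega(1/\sqrt T)$. Theorems 3.1 and 4.1 thus establish the formula in the introduction, for both noisy queries and unbiased hints. Letting $\sigma\to0$ on the ball recovers the bound of Bhaskara et al. (2023a) for exact responses.

### 4.1. Algorithm

The algorithm maintains an iterate $\bar x_t$ of depth $\delta_t$ and queries a random direction of the ellipsoid in (F1). It tilts its play against the response, which earns an advantage in expectation.

With probability $\delta_t/2$ it audits instead. The audit point has mean zero, and the other play is pushed outward to compensate. Audits therefore do not change the mean play.

When $\delta_t$ is at least a threshold $\delta$, the estimate uses the response only for the part that exceeds the noise range, and uses audits for the rest. Its variance is then proportional to the advantage. When $\delta_t<\delta$, audits are too rare and the estimate uses the response alone. The ellipsoid then has radius at most $\omega(\delta)$, which damps the noise.

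**Algorithm 1** Bandit OLO with Noisy Queries.

Set $\tau=3\sigma\sqrt{\log T}$, $\delta=d/\sqrt T$, $G=\omega(\delta)/\delta$ and $1/\eta=14d^{3/2}+56d^2G\tau$. For $t=1,\dots,T$:

1. Let $\bar x_t=\arg\min_x\{\eta\langle\hat c_{1:t-1},x\rangle+\phi(x)\}$. Put $\delta_t=\operatorname{dep}(\bar x_t)$, $p_t=\delta_t/2$ and $A_t=\nabla^2\phi(\bar x_t)^{-1/2}$.
2. Draw $v_t$ uniformly from the unit sphere and let $w_t=\|A_tv_t\|$. Query $s_t=A_tv_t/w_t$. Put $k_t=\operatorname{clip}_{2\tau}(q_t)$ and $m_t=q_t-k_t$.
3. Draw $a_t\sim\operatorname{Bernoulli}(p_t)$. If $a_t=1$, play $\pm rs_t$ with a uniformly random sign, which reveals $y_t=\langle c_t,s_t\rangle$. Otherwise play
$$x_t=\frac1{1-p_t}\Big(\bar x_t-\frac{k_t}{4\tau}w_ts_t\Big).$$
4. Let $\hat y_t=m_t+a_t(y_t-m_t)/p_t$ if $\delta_t\ge\delta$, and $\hat y_t=q_t$ otherwise. Set $\hat c_t=d\,w_t\hat y_tA_t^{-1}v_t$.

### 4.2. Analysis

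We first reduce to bounded noise. The proof is in Appendix A.

**Lemma 4.2.** *The noise can be coupled with a conditionally mean-zero noise sequence bounded by $\tau$, so that the two agree at all steps with probability at least $1-3/T$.*

This changes the regret by at most $6$, so we assume $|\xi_t|\le\tau$ from now on. Let $\mathbb E_t$ denote expectation given the history before step $t$. Put
$$Q_t=\min\{y_t^2,\tau|y_t|\}.$$
By (F1), $\bar x_t\pm w_ts_t\in K$, and so $w_t\le\omega(\delta_t)\le1$. Lemma 2.1(i) then gives
$$w_t\le\omega(1)\le G,\qquad w_t/p_t\le2G\ \text{ if }\delta_t\ge\delta,\qquad w_t\le\omega(\delta)\ \text{ if }\delta_t<\delta.\tag{2}$$

The next lemma measures the advantage of the tilt.

**Lemma 4.3.** *Every play lies in $K$, and $\mathbb E_t\langle c_t,x_t\rangle\le\langle c_t,\bar x_t\rangle-\mathbb E_t[w_tQ_t]/(4\tau)$.*

*Proof.* Audit points lie in $r\mathbb B^d$. The point $\bar x_t-k_tw_ts_t/(4\tau)$ is the midpoint of $\bar x_t$ and a point of $K$. Its depth is therefore at least $p_t$, so dividing it by $1-p_t$ keeps it in $K$. This point is also the mean play given $v_t$ and $q_t$.

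It remains to show that $\mathbb E_t[y_tk_t\mid v_t]\ge Q_t$. If $|y_t|\le\tau$, there is no clipping and equality holds. If $y_t>\tau$, then $k_t\ge\operatorname{clip}_{2\tau}(\tau+\xi_t)=\tau+\xi_t$, which has mean $\tau$. The case $y_t<-\tau$ is symmetric. ∎

We now show that this advantage pays for the variance, except for the noise near the boundary.

**Lemma 4.4.** *We have $\mathbb E_t\hat c_t=c_t$ and $\eta\|\hat c_t\|_{\bar x_t,*}\le1/4$. Moreover,*
$$2\eta\,\mathbb E_t\|\hat c_t\|^2_{\bar x_t,*}\le\frac{\mathbb E_t[w_tQ_t]}{4\tau}+2\eta d^2\tau^2\omega(\delta)^2 .$$

*Proof.* Let $Y=w_ty_t=\langle A_tc_t,v_t\rangle$. In both branches $\mathbb E_t[\hat y_t\mid v_t]=y_t$. Hence $\mathbb E_t\hat c_t=dA_t^{-1}\mathbb E[v_tv_t^\top]A_tc_t=c_t$. Also $\|\hat c_t\|_{\bar x_t,*}=dw_t|\hat y_t|$.

If $|y_t|\le\tau$, then $m_t=0$. If $y_t>\tau$, then $m_t=\max\{0,y_t+\xi_t-2\tau\}$, and the case $y_t<-\tau$ is symmetric. In all cases
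$$|m_t|\le|y_t|,\qquad|y_t-m_t|\le\min\{|y_t|,3\tau\},\qquad(y_t-m_t)^2\le3Q_t .$$
With (2), this gives $dw_t|\hat y_t|\le d(1+6G\tau)\le1/(4\eta)$ in both branches.

Given $v_t$, the variance of $\hat y_t$ is at most $3Q_t/p_t$ if $\delta_t\ge\delta$, and at most $\tau^2$ otherwise. So (2) implies
$$\mathbb E_t[w_t^2\hat y_t^2]\le\mathbb E_tY^2+6G\,\mathbb E_t[w_tQ_t]+\tau^2\omega(\delta)^2.\tag{3}$$

It remains to bound $\mathbb E_tY^2$. Since $v_t$ is uniform on the sphere, $\mathbb E_tY^2\le1/d$ and $\mathbb E_tY^4\le3(\mathbb E_tY^2)^2$. Hence $\mathbb E_t|Y|^3\le\sqrt{3/d}\;\mathbb E_tY^2$. Also
$$w_tQ_t\ge\frac{\tau Y^2}{w_t\tau+|Y|}\ge\frac{\tau Y^2}{G\tau+|Y|}.$$
Cauchy–Schwarz now gives
$$(\mathbb E_tY^2)^2\le\mathbb E_t\Big[\frac{Y^2}{G\tau+|Y|}\Big]\,\mathbb E_t\big[Y^2(G\tau+|Y|)\big]\le\frac{\mathbb E_t[w_tQ_t]}{\tau}\big(G\tau+\sqrt{3/d}\big)\,\mathbb E_tY^2 .$$
Thus the first two terms of (3) total at most $(7G\tau+\sqrt{3/d})\,\mathbb E_t[w_tQ_t]/\tau$. Our choice of $\eta$ ensures $2\eta d^2(7G\tau+\sqrt{3/d})\le1/4$. ∎

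*Proof of Theorem 4.1.* Let $u$ be the best fixed point. Apply (F3) with $g_t=\eta\hat c_t$ and take expectations. Replacing $u$ by $u'$ changes the true total cost by at most $2$. The terms $\mathbb E_t[w_tQ_t]$ in Lemmas 4.3 and 4.4 cancel, so the regret is at most
$$\frac{\nu\log T}{\eta}+2\eta d^2\tau^2\omega(\delta)^2T+8 .$$
Since $1/\eta=14d^{3/2}+56d\tau\sqrt T\,\omega(\delta)$, the middle term is at most $d\tau\sqrt T\,\omega(\delta)/28$. This proves the general bound. On the ball, $\nu=1$ and $\omega(\delta)\le\sqrt{2d}\,T^{-1/4}$. ∎

## 5. Robustness without Response Feedback

Algorithm 1 trusts the responses near the boundary, so biased responses can mislead it. In this section we protect it using only its own losses. We treat $K$ as fixed and do not try to profit from small $\sigma$.

The audits give an unbiased estimate $\psi_t(u)$ of the regret against $u$ at step $t$, whatever the responses are. We keep a running total. As soon as one more audit could push this total above $\tilde O(\sqrt T)$, we switch to SCRiBLe. The worst-case guarantee then follows from optional stopping.

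The difficulty is to avoid false alarms. On the ball, the audit probability can fall to about $T^{-3/4}$. One audit can then move the estimate by $T^{3/4}$, far more than the threshold.

Two devices deal with this. First, the large fluctuations concern only comparators that are far from the iterate. Occasionally shrinking the accumulated estimate creates negative regret against exactly those comparators. Second, if the audits show large variation, then the tilts have earned a large advantage. That advantage pays for a restart with a smaller learning rate.

We normalize as follows. By Lemma 4.2, uncorrupted responses may be assumed to be bounded by $1+\tau$. We divide costs, losses and responses by $1+\tau$, and clip every response to $[-1,1]$. This costs a factor $O(\sqrt{\log T})$ in the regret.

**Algorithm 2** Bandit OLO with Noisy and Bad Responses.

The input is $M\in[\sqrt T,T]$, and $C_1,C_2$ are large constants depending on $K$ and $\phi$. Set $\delta=1/M$, $G=M\omega(1/M)$, $\kappa=1/(8\sqrt\nu)$ and $H=C_2\sqrt T\log^4T$. If $G>\sqrt T$, run SCRiBLe throughout.

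Otherwise proceed in epochs $j=0,1,\dots$. Epoch $j$ uses $\Lambda=2^jG$ and $\eta=1/(C_1\Lambda\log T)$, and starts with $\Theta=0$ and $V=I_{d+1}$. At step $t$:

1. Let $\Theta_t$ be the current $\Theta$, and $\bar x_t=\arg\min_x\{\langle\Theta_t,x\rangle+\phi(x)\}$. Put $\delta_t=\operatorname{dep}(\bar x_t)$ and $p_t=\delta_t/2$.
2. *(Test.)* If $\psi_{1:t-1}(u)+2d\|\bar x_t-u\|/\delta_t>H$ for some $u\in K$, switch to SCRiBLe for all remaining steps. The sum here includes all epochs.
3. *(Shrink.)* Define $f_t(u)=4\nu+\langle\Theta_t,u-\bar x_t\rangle$, and write $f_t(u)=\langle b_t,(1,u)\rangle$. If $b_t^\top V^{-1}b_t>1$, call $t$ *marked*, add $b_tb_t^\top$ to $V$, and multiply $\Theta$ by $1-\kappa$.
4. Query a uniformly random element $s_t$ of an orthonormal eigenbasis of $\nabla^2\phi(\bar x_t)$. Put
$$w_t=1/\|s_t\|_{\bar x_t},\qquad\tilde w_t=\min\{w_t,G\delta_t\},\qquad\lambda_t=\tilde w_t^2/(G\delta_t).$$
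5. Draw $a_t\sim\operatorname{Bernoulli}(p_t)$. If $a_t=1$, play $\pm rs_t$ with a uniformly random sign. Otherwise play $(\bar x_t-\lambda_tq_ts_t/2)/(1-p_t)$.
6. With $y_t=\langle c_t,s_t\rangle$, put
$$\check y_t=a_ty_t/p_t,\qquad z_t=\tilde w_t\check y_t,\qquad\psi_t(u)=\check y_t\big(d\langle s_t,\bar x_t-u\rangle-\lambda_tq_t/2\big).$$
7. Let $\hat c_t=d\check y_ts_t$ if $\delta_t\ge\delta$, and $\hat c_t=dq_ts_t$ otherwise. Add $\eta\hat c_t$ to $\Theta$. End the epoch if its sum of $z_t^2$ has reached $\Lambda^2$.

Appendix C proves the following guarantee.

**Theorem 5.1.** *For every $K$ and every $M\in[\sqrt T,T]$, Algorithm 2 has regret*

*(i) $\tilde O_K(M\,\omega(1/M))$ if at most $M$ responses are bad;*

*(ii) $\tilde O_K(\sqrt T)$ for arbitrary responses.*

Take $\sigma$ constant. With $M=\sqrt T$, part (i) matches Theorem 3.1 on every body, so robustness costs only logarithmic factors.

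On the ball, $M=\max\{B,\sqrt T\}$ gives $\tilde O_d(T^{1/4}+\sqrt B)$. This is also optimal. Indeed, $B$ costs $\pm e_1$ with random signs and zero responses, followed by zero costs, force regret $\Omega(\sqrt B)$.

Suppose the bad steps are fixed in advance and are reported after each play, as in the response feedback model of Bhaskara et al. (2023a). Then we can restart with $M$ doubled whenever the current run has seen $M$ bad responses. This gives $\tilde O_d(T^{1/4}+\sqrt B)$ without knowing $B$. Our last result, proved in Appendix B, shows that such adaptation is impossible without the feedback.

**Theorem 5.2.** *Let $K=\mathbb B^d$, $\sigma=1$ and $1\le R\le T^{0.3}$, with $T$ sufficiently large. Suppose an algorithm has regret at most $R$ whenever no response is bad. Then it has regret $\Omega(T/(R\log T)^2)$ on some instance with at most $T/R$ bad responses.*

For $R=\tilde\Theta(T^{1/4})$, about $T^{3/4}$ bad responses already force regret $\tilde\Omega(\sqrt T)$, whereas $\sqrt B$ would be about $T^{3/8}$.

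## 6. Conclusions

With bandit feedback, the value of a noisy query is determined by the curvature of the domain. The regret ranges from $T^{1/4}$ on the ball to $\sqrt T$ on polytopes. These rates are compatible with worst-case robustness, even without response feedback.

Our bounds leave logarithmic gaps, and we have shown the dependence on the dimension to be tight only on the ball without bad responses. The audits also use the assumption that the origin is an interior point. Determining the rates for other positions of the origin is a natural next question.

## A. Missing Proofs

*Proof of Lemma 2.1.* Since $\omega$ is constant on $[1,\infty)$, we may assume $\gamma\le1$. Choose $m\pm v\in K$ with $\operatorname{dep}(m)\le\gamma$ and $\|v\|=w=\omega(\gamma)$.

(i) Write $m=\|m\|_Kz$ with $z$ on the boundary, and let $\lambda=\delta/\gamma$. The point $m'=(1-\lambda)z+\lambda m$ has depth at most $\delta$, and $m'\pm\lambda v\in K$.

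(ii) The largest origin-centered ball in $K$ has radius $r_0\ge r$ and touches the boundary at some $z$. The point $(1-\delta)z$ has depth $\delta$. It is the midpoint of a chord of this ball with half-length $r_0\sqrt{2\delta-\delta^2}\ge r\sqrt\delta$.

(iii) If $w\le12\gamma$, the claim follows from (ii). So assume $w>12\gamma$, which forces $\gamma<1/12$.

Let $F(t)=\|m+tv\|_K$, and let $t_0$ maximize $F(t)-2\gamma t^2$ on $[-1,1]$. Since $F\le1$ there and $F(0)\ge1-\gamma$, we have $t_0^2\le1/2$ and $F_0:=F(t_0)\ge11/12$. Put
$$z=m+t_0v,\qquad b=4\gamma t_0/F_0,\qquad v'=v-bz .$$
Then $|b|\le4\gamma\le1/3$ and $\|v'\|\ge2w/3$.

For $|h|\le1/5$, the number $t_0+h/(1-hb)$ lies in $[-1,1]$. By the choice of $t_0$,
$$\|z+hv'\|_K=(1-hb)\,F\Big(t_0+\frac h{1-hb}\Big)\le(1-hb)F_0+4\gamma t_0h+\frac{2\gamma h^2}{1-hb}\le F_0+3\gamma h^2 .$$
Take $h=\frac15\sqrt{\delta/\gamma}$ and $N=F_0+3\delta/25\le1.01$. Both points $(z\pm hv')/N$ lie in $K$, and their midpoint has depth $3\delta/(25N)\le\delta$. Thus $\omega(\delta)\ge h\|v'\|/N\ge\frac w8\sqrt{\delta/\gamma}$. ∎

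*Proof of Lemma 4.2.* Condition on the past and the query. We have $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2\le\sigma^2$ and $\Pr[|\xi_t|>\tau]\le2T^{-9/2}$. By Cauchy–Schwarz, $b=\mathbb E[\xi_t\mathbf 1\{|\xi_t|\le\tau\}]$ satisfies $|b|\le\sqrt2\,\sigma T^{-9/4}$.

Use $\xi_t\mathbf 1\{|\xi_t|\le\tau\}$ as the new noise with probability $1-T^{-2}$, and $-(T^2-1)b$ otherwise. This variable has mean zero and is bounded by $\tau$. It differs from $\xi_t$ with probability at most $3T^{-2}$. After the first difference, use zero noise. A union bound finishes the proof. ∎

## B. Lower Bounds on the Ball

In both proofs $L=4\sqrt{\log T}$.

*Proof of Theorem 3.2.* Put
$$m=d-1,\qquad b=T^{-1/4},\qquad\rho=\sigma b\sqrt m/4000,\qquad\beta=20\rho\le\sigma .$$
For $\theta$ uniform on $\{\pm1\}^m$, let $u_\theta=(b\theta,\sqrt{1-mb^2})$. The costs are $c_t=-\rho u_\theta-\beta\zeta_t$, with independent standard Gaussian vectors $\zeta_t$. Let $S=\mathbb E\sum_t\|x_t-u_\theta\|^2$, where the expectation includes $\theta$.

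For $x\in\mathbb B^d$ we have $1-\langle u_\theta,x\rangle\ge\|x-u_\theta\|^2/2$. Given $\theta$, the query and the response, the conditional mean of $\beta\zeta_t$ has expected squared norm at most $\beta^4/\sigma^2$. By Cauchy–Schwarz, the regret is therefore at least
$$\frac\rho2S-\frac{\beta^2}\sigma\sqrt{TS}\ \ge\ \frac\rho4S-\frac{\beta^4T}{\rho\sigma^2}\ =\ \frac\rho4S-\frac{\rho m\sqrt T}{100}.\tag{4}$$

We claim that $S\ge mb^2T/4$. Suppose not. Flipping $\theta_i$ shifts the mean cost by $ke_i$, with $|k|=2\rho b$. Fix a query $s$ and a play $x$, and let $\hat x=x/\|x\|$, with $\hat x=0$ if $x=0$.

The effect of the flip on the response and the loss is reproduced by two shifts. Shift the random part of the cost by $k\hat x_i\hat x$, and the response noise by $k(s_i-\hat x_i\langle\hat x,s\rangle)$. By (I1) and $\beta\le\sigma$, the divergence of the pair is at most
$$2\rho^2b^2\big(3\hat x_i^2/\beta^2+2s_i^2/\sigma^2\big).$$
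As in Claim 2 of Section 3, these divergences add along the interaction.

Since $\|\hat x-u_\theta\|\le2\|x-u_\theta\|$, we have $\sum_{i\le m}\hat x_i^2\le2mb^2+8\|x-u_\theta\|^2$. So the total divergence of a flip, averaged over $i$ and $\theta$, is at most
$$\frac{24\rho^2b^4T}{\beta^2}+\frac{4\rho^2b^2T}{m\sigma^2}\le\frac18 .$$
The average total variation is then at most $1/4$. Apply (I2) to each coordinate, using $(x_i-b)^2+(x_i+b)^2\ge2b^2$. This gives $S\ge\frac34mb^2T$, a contradiction.

By (4), the regret is at least $\rho m\sqrt T/20$. With probability at least $1-T^{-7}$, every cost has norm at most $\rho+\beta(\sqrt d+L)$, which is at most $1$ by the condition on $\sigma$. By (I3), truncation loses at most $84\rho\sqrt d\,T^{-5/2}\le\rho m\sqrt T/40$. What remains is $\Omega(\sigma d^{3/2}T^{1/4})$. ∎

*Proof of Theorem 5.2.* Let $\beta=1/(4L)$ and $\pi=\kappa/(R\log T)$, for a small absolute constant $\kappa$. Let the $a_t$ be independent $\mathrm N(1/2,\beta^2)$ variables projected onto $[1/4,3/4]$. Let the $I_t$ be independent $\operatorname{Bernoulli}(\pi)$ variables.

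Under $P_0$ the costs are $-a_te_1$. Under $P_1$ they are $-a_te_1-I_te_2/2$. In both cases the response is $-a_t\langle e_1,s_t\rangle$ plus standard Gaussian noise. So under $P_1$, only steps with $I_t=1$ are bad.

Let $Z=\sum_t(1-x_{t,1})$. The regret under $P_0$ is at least $\mathbb E_0Z/4$, so $\mathbb E_0Z\le4R$.

To compare the two laws, temporarily omit the projection of $a_t$. This changes each law by at most $2T^{-7}$ in total variation, and leaves $\mathbb E_0Z\le5R$. Given the response, $a_t$ is now Gaussian with variance at least $\beta^2/2$.

Let $P$ be the conditional law of the loss of a play $x$ under $P_0$. Under $P_1$ this law is $(1-\pi)P+\pi P'$, where $P'$ is $P$ shifted by $-x_2/2$. If $x_1\ge1/2$, convexity bounds the divergence by
$$\pi\,d_{\rm KL}(P;P')\le\pi x_2^2/\beta^2\le2\pi(1-x_1)/\beta^2 .$$
If $x_1<1/2$, the divergence is at most $-\log(1-\pi)\le2\pi$, so the same final bound holds. The total divergence is thus at most $10\pi R/\beta^2=2560\kappa$.

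Restore the projection. For small $\kappa$ we get $d_{\rm tv}(P_0;P_1)\le1/50$. Markov's inequality under $P_0$ then gives $P_1[Z>200R]\le1/25$.

Under $P_1$, the variable $I_t$ is independent of $x_t$. Also $\sum_t|x_{t,2}|\le\sqrt{2TZ}$. Hence
$$-\mathbb E_1\sum_t\langle c_t,x_t\rangle\le\frac T2+\mathbb E_1\Big[\pi\sqrt{TZ/2}-\frac Z4\Big]\le\frac T2+10\pi\sqrt{TR}+\frac{\pi^2T}{50}.$$
The last step uses that the bracket never exceeds $\pi^2T/2$. On the other hand,
$$\mathbb E_1\|c_{1:T}\|\ge\frac T2\sqrt{1+\pi^2}\ge\frac T2+\frac{\pi^2T}5 .$$
Since $R\le T^{0.3}$, we have $\pi\sqrt{TR}=o(\pi^2T)$. So the regret is at least $\pi^2T/6$.

Finally, a Chernoff bound gives $\sum_tI_t\le T/R$ except with probability $2^{-T/R}$. Some realization of the costs therefore has at most $T/R$ bad steps and regret $\Omega(\pi^2T)$. ∎

## C. Analysis of Algorithm 2

If $G>\sqrt T$, both parts of Theorem 5.1 follow from the guarantee of SCRiBLe. So assume $G\le\sqrt T$. Write $\omega=\omega(\delta)$, so that $G=M\omega$ and $T\omega^2\le G^2$. Constants $C$ depend on $K$ and $\phi$, but not on $C_1$ or $C_2$. We take $C_1$ large enough that $\eta\le1$.

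Since $\lambda_t\le\tilde w_t\le w_t$, the plays are feasible as in Lemma 4.3. Given the query and the response, the mean play is $\bar x_t-\lambda_tq_ts_t/2$ and the mean of $\check y_t$ is $y_t$. Therefore, for arbitrary responses and every fixed $u$,
$$\mathbb E_t\psi_t(u)=\mathbb E_t\langle c_t,x_t-u\rangle.\tag{5}$$

*Proof of Theorem 5.1(ii).* We have $|\psi_t(u)|\le2d\|\bar x_t-u\|/\delta_t+G$. So whenever the test is passed at step $t$, we get $\psi_{1:t}(u)\le H+G$. The outcome of the test is determined before step $t$. By (5) and optional stopping, the regret against $u$ before the switch is at most $H+G$. SCRiBLe adds $\tilde O_K(\sqrt T)$. ∎

For part (i), we analyze the algorithm with the test disabled, and then show that the test would rarely have fired. Define
$$D_t(u)=f_t(u)+\delta/\delta_t .$$

**Lemma C.1.** *For all $t$ and all $u\in K$:*

*(i) $f_t(u)\ge\max\{3,\|u-\bar x_t\|_{\bar x_t}\}$.*

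*(ii) $\|u-\bar x_t\|\le2G\delta_tD_t(u)$, and $|\langle s_t,u-\bar x_t\rangle|\le\min\{w_tf_t(u),\,2\tilde w_tD_t(u)\}$.*

*(iii) $\|\Theta\|\le CT$ at all times. Also $1/\delta_t\le CT$ and $\Lambda\delta/\delta_t\le C(\Lambda+\sqrt T)$.*

*(iv) If $\delta_t\ge\delta$ then $\tilde w_t=w_t$, and otherwise $w_t\le\omega$. In both cases $\lambda_t\le C\omega$.*

*Proof.* Write $x=\bar x_t$, $f=f_t(u)$ and $x'=(x+u)/2$. Note that $\Theta_t=-\nabla\phi(x)$.

(i) By (F2), $f\ge3\nu$. With $\varrho=\|u-x\|_x$, (F2) also gives
$$\varrho-2\le\frac{\varrho^2}{2+\varrho}\le\langle\nabla\phi(x')-\nabla\phi(x),u-x\rangle\le2\nu+(f-4\nu).$$
Hence $\varrho\le f$.

(ii) By (i) and (F1), the point $x^-=x-(u-x)/f$ lies in $K$. Since $x=(2x'+fx^-)/(f+2)$, concavity of depth gives $\operatorname{dep}(x')\le\delta_t(1+f/2)\le\delta_tf$. By Lemma 2.1(i),
$$\|u-x\|\le2\omega(\delta_tf)\le2G(\delta+\delta_tf).$$
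As $s_t$ is an eigenvector, $|\langle s_t,u-x\rangle|\le w_t\|u-x\|_x\le w_tf$. These two bounds together give the one with $\tilde w_t$.

(iii) If $\delta_t\ge\delta$, then $x+r\delta\mathbb B^d\subseteq K$, so $\|\Theta_t\|\le\nu M/r$ by (F2). In such a step $\|\eta\hat c_t\|\le2dM$. In any other step, $\|\Theta\|$ grows by at most $\eta d$. Hence $\|\Theta\|\le C(M+\eta T)$ at all times.

Taking $u=0$ in the definition of $x^-$ shows that $(1+1/f_t(0))x\in K$. So $1/\delta_t\le1+f_t(0)\le C(M+\eta T)$. The claims follow from $\Lambda\eta\le1$ and $\sqrt T\le M\le T$.

(iv) We have $w_t\le\omega(\delta_t)$. If $\delta_t<\delta$, then $\lambda_t\le w_t\le\omega$. Otherwise Lemma 2.1(i) gives $w_t\le G\delta_t$. Lemma 2.1(iii) then gives $\lambda_t\le\omega(\delta_t)^2/(G\delta_t)\le C\omega^2/(G\delta)=C\omega$. ∎

Since $|z_t|\le2G$, each epoch has $\sum_tz_t^2\le5\Lambda^2$, and there are $O(\log T)$ epochs.

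Fix an epoch and a step $n$ in it. Let $I$ consist of the steps of this epoch before $n$, with or without $n$ itself. Let $F_n(u)$ be the maximum of $f_t(u)$ over the steps $t\le n$ of the epoch. The next lemma provides the negative term created by shrinking.

**Lemma C.2.** *For all $u\in K$,*
$$\sum_{t\in I}\langle\hat c_t,\bar x_t-u\rangle\le\frac{C\log T-\kappa F_n(u)}{\eta}.$$

*Proof.* All sums below are over steps $t\le n$ of the epoch. Each mark at least doubles $\det V$, and $\|b_t\|\le CT$. So there are at most $C\log T$ marks.

If $t$ is unmarked, Cauchy–Schwarz with the current $V$ gives
$$f_t(u)^2\le(1,u)^\top V(1,u)\le2+\sum_{t'\text{ marked}}f_{t'}(u)^2 .$$
Since each $f_{t'}(u)$ is positive, it follows that $F_n(u)\le2+\sum_{t\text{ marked}}f_t(u)$.

The iterates are those of (F3) for
$$g_t=\eta\hat c_t\mathbf 1\{t\in I\}-\kappa\Theta_t\mathbf 1\{t\text{ marked}\}.$$
By Lemma C.1(iv), $\|\hat c_t\|_{\bar x_t,*}\le d\max\{|z_t|,\omega\}$. This is at most $2dG$, and its squares sum to at most $6d^2\Lambda^2$. By (F2), $\kappa\|\Theta_t\|_{\bar x_t,*}\le1/8$. So for large $C_1$, (F3) applies and $\sum_t\|g_t\|^2_{\bar x_t,*}\le C\log T$.

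Since $\|\sum_tg_t\|\le CT$, replacing $u'$ by $u$ costs at most $C$. We obtain
$$\eta\sum_{t\in I}\langle\hat c_t,\bar x_t-u\rangle+\kappa\sum_{t\text{ marked}}(f_t(u)-4\nu)\le C\log T .$$
The bounds on $F_n(u)$ and on the number of marks finish the proof. ∎

We next separate the effects of the tilt, the bad responses and the random fluctuations.

**Lemma C.3.** *We can write*
$$\psi_t(u)=\langle\hat c_t,\bar x_t-u\rangle-\frac{z_t^2}{4G}+E_t(u)+N_t(u),$$
*with the following properties.*

*(i) $E_t(u)=0$ unless response $t$ is bad, and $|E_t(u)|\le C\omega f_t(u)$.*

*(ii) $\mathbb E_tN_t(u)=0$ and $|N_t(u)|\le C(|z_t|+\omega)D_t(u)$.*

*(iii) $N_t$ is $CT$-Lipschitz in $u$.*

*Proof.* Let $\bar q_t$ be the response before corruption. Let $\bar c_t$ be the estimate in line 7 computed with $\bar q_t$ in place of $q_t$. Set
$$E_t(u)=\langle\bar c_t-\hat c_t,\bar x_t-u\rangle-\tfrac12\lambda_t(q_t-\bar q_t)y_t,$$
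$$N_t(u)=\langle d\check y_ts_t-\bar c_t,\bar x_t-u\rangle+\tfrac12\lambda_t\big[(y_t-q_t)\check y_t+(q_t-\bar q_t)y_t\big].$$
The identity follows from $\lambda_ty_t\check y_t=\lambda_tp_t\check y_t^2=z_t^2/(2G)$.

Averaging over the audit replaces $\check y_t$ by $y_t$, and turns the square bracket into $(y_t-\bar q_t)y_t$. Given the past and the query, $\bar q_t$ has mean $y_t$. Hence $\mathbb E_tN_t(u)=0$.

Both inner products vanish when $\delta_t\ge\delta$. The size bounds therefore follow from Lemma C.1(ii) and (iv), together with $\lambda_t\le\tilde w_t$. Part (iii) follows from $|\check y_t|\le2/\delta_t\le CT$. ∎

*Proof of Theorem 5.1(i).* At most $M$ responses are bad, so $\sum_{t\in I}E_t(u)\le CGF_n(u)$. Put $P=CC_1\log^2T$. Lemmas C.2 and C.3 give, on every run,
$$\sum_{t\in I}\big(\psi_t(u)-N_t(u)\big)\le P\Lambda-\frac1{4G}\sum_{t\in I}z_t^2-(\kappa C_1\log T-C)\,\Lambda F_n(u).\tag{6}$$

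Suppose epochs $0,\dots,J$ have been started, and write $\Lambda_j=2^jG$. If $J\ge1$, the sum of $z_t^2$ in epoch $J-1$ is at least $\Lambda_J^2/4$. Summed over these epochs, the first two terms on the right of (6) are then at most
$$2P\Lambda_J-\frac{\Lambda_J^2}{16G}\le16P^2G.\tag{7}$$
The bound $16P^2G$ also holds if $J=0$. For large $C_1$, the last term of (6) is nonpositive. Taking expectations and using (5), the algorithm without the test has regret at most $16P^2G=O_K(G\log^4T)$.

It remains to show that the test fires with probability at most $1/T$. We use the following fact. If $X_t$ are martingale differences with $\sum_tX_t^2\le b^2$ on every run, then with probability at least $1-\varepsilon$ all their partial sums are at most $b/2+2b\log(1/\varepsilon)$. To see this, apply Ville's inequality to $\prod_t(1+X_t/(2b))$ and use $e^{x-x^2}\le1+x$ for $|x|\le1/2$.

Fix a point $u$ in a $T^{-3}$-net of $K$, an epoch index $j$, and a power of two $D\in[1,CT]$. Let
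$$X_t=N_t(u)\,\mathbf 1\{t\text{ is in epoch }j,\ D_t(u)\le D\}.$$
The indicator is determined before step $t$. By Lemma C.3 and $T\omega^2\le G^2$, we have $\sum_tX_t^2\le C\Lambda_j^2D^2$.

Take a union bound over the polynomially many choices of $(u,j,D)$. Since $3\le D_t(u)\le CT$, we may then choose $D$ within a factor of two of the largest $D_t(u)$ in the epoch up to step $n$. Since $N_t$ and $D_t$ are $CT$-Lipschitz, the resulting bound extends from the net to $K$.

We add the look-ahead term of the test, which is at most $4dGD_n(u)$ by Lemma C.1(ii). With probability at least $1-1/T$, for all $n$, $I$ and $u\in K$,
$$\sum_{t\in I}N_t(u)+\frac{2d\|\bar x_n-u\|}{\delta_n}\le C\Lambda\log T\,\max_{t\le n}D_t(u)\le C\log T\,\big(\Lambda F_n(u)+\sqrt T\big).\tag{8}$$
Here the maximum is within the epoch, and the last step uses Lemma C.1(iii) and $F_n(u)\ge3$.

Choose $C_1$ so large that the last term of (6) cancels the term $C\Lambda F_n(u)\log T$ in (8). Add (6) and (8) over the completed epochs, and over the steps of the current epoch before $n$. By (7), the quantity tested at step $n$ is at most
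$$16P^2G+C\sqrt T\log^2T .$$
Since $G\le\sqrt T$, this is at most $H$ when $C_2$ is large enough.

So the test fires with probability at most $1/T$, and enabling it changes the regret by at most $2$. ∎
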